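# A Short Analysis of Depth-First Modification for the Probabilistic STEINER TREE Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the repair of a Steiner tree after some of its non-terminal vertices have failed. Paschos, Telelis and Zissimopoulos introduced a depth-first *modification strategy* for this task. Their main theorem is that, on complete metric graphs, the strategy at most doubles the weight of any tree, whichever vertices fail. We prove this theorem in a few lines, for the same strategy, with no case analysis on overlapping paths. The proof observes that the whole repaired tree, surviving edges included, lies on one shortcut of the depth-first tour. We also recover their formula for the expected weight and their approximation ratios for this strategy on metric Steiner trees and forests, and we show that the repaired tree can be computed in linear time.

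**Keywords:** *Steiner Tree, Forest, Probabilistic Optimization, Approximation, Shortcutting*

## 1 Introduction

In the Steiner Tree problem one looks for a lightest tree connecting a prescribed set of terminals in an edge-weighted graph. Paschos, Telelis and Zissimopoulos [8] study a 2-stage version in which non-terminal vertices may fail. A tree $S$, called the *anticipatory solution*, is chosen before the failures are known. Afterwards a fast *modification strategy* must complete the surviving edges of $S$ into a feasible tree $S'$.

The strategy proposed in [8], named `DFS`, records $S$ as a list of vertices, erases the failed ones, and reconnects the tree by joining certain neighbours in the list. The central result there [8, Theorem 2] is that on complete metric graphs

$$w(S')\le 2w(S)$$

for every anticipatory tree and every set of failures. The approximation guarantees for `DFS` are all deduced from this inequality.

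In this paper we give a simpler proof of it. Every edge of $S'$, whether old or new, joins two neighbours in the list. The list is a subsequence of the depth-first tour of $S$, which has length $2w(S)$. The triangle inequality then gives the bound.

After fixing notation (Section 2), we describe the strategy and identify its output, which yields its feasibility, running time and expected weight (Section 3). We then prove the main theorem, directly from the definition of the strategy (Section 4). Finally we treat metric Steiner forests (Section 5) and check that the factor 2 is best possible for `DFS` (Section 6). No result of [8] is used in the proofs.

**Related Work** The proof in [8] accounts for surviving edges and added edges separately. It bounds each added edge by the path of $S$ between its endpoints (Lemma 3 there). It then shows that no edge of $S$ lies on three such paths (Lemma 4), and that no surviving edge lies on two (Lemma 5). These two lemmas are proved by contradiction, through cases on the depth-first numbers of the endpoints, and the resulting charges are summed. Our proof makes both lemmas and the summation unnecessary. It shares with theirs the triangle inequality and the fact that a depth-first search crosses each edge twice.

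Walking around a tree and shortcutting the walk is the classical tree-doubling argument for the metric Traveling Salesman and Steiner Tree problems (see [10] and [11, Chapter 3]). Skipping the absent vertices of a fixed tour is the basis of Jaillet's probabilistic Traveling Salesman problem [6, 2]. Shortcuts that retain prescribed edges have also been used before, for example by Goerigk, Lendl and Wulf [5]. None of these ideas is ours. The classical argument keeps one copy of each vertex and returns a path, which in general omits surviving edges of $S$. Our observation is that the repeated vertices in the list of [8] put all surviving edges on the shortcut walk, so that tree doubling bounds the whole of $S'$ at once.

An earlier version of [8] is the report [7]. A related model for spanning trees is studied in [3], and the area is surveyed in [4]. The proof in [8] is the only earlier proof of the theorem known to us; the full texts of [3, 4, 7] were not available to us for comparison.

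## 2 Definitions and Preliminaries

Let $G(V,E)$ be a complete graph on $n$ vertices with positive edge weights $w$, and let $T\subseteq V$ be a nonempty set of terminals. We put $w(v,v)=0$, and write $w(A)$ for the total weight of an edge set $A$. The graph is *metric* if $w(x,z)\le w(x,y)+w(y,z)$ for all $x,y,z\in V$.

In the second stage each vertex $v$ is present with probability $\pi(v)$, independently of the others, and $\pi(v)=1$ for $v\in T$. The present vertices form a set $V'\supseteq T$, which induces a subgraph $G'$. Let $opt(G)$ and $opt(G')$ be the minimum weights of a Steiner tree for $T$ in the two graphs. A solution in $G'$ is also a solution in $G$, so the expected optimum satisfies

$$E^*_\pi(G):=\mathbb{E}[opt(G')]\ \ge\ opt(G). \tag{1}$$

We write $E_\pi(G,S,\mathtt{DFS})$ for the expected weight of the solution that `DFS` produces from $S$. The approximation ratio is this quantity divided by $E^*_\pi(G)$.

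The *steps* of a sequence of vertices $X=(x_1,\dots,x_r)$, in which repetitions are allowed, are the pairs $(x_t,x_{t+1})$. Its *length* is $\ell(X)=\sum_{t<r}w(x_t,x_{t+1})$. We need the usual shortcutting fact.

**Lemma 1** *In a metric graph, if $Y$ is a subsequence of $X$, then $\ell(Y)\le\ell(X)$.*

**Proof.** Delete entries one at a time. Deleting an end entry creates no new step. Deleting an entry $y$ between $x$ and $z$ replaces $w(x,y)+w(y,z)$ by $w(x,z)$, which is no larger. □

## 3 The Depth-First Modification Strategy

We recall the strategy of [8]. Let $S$ be a tree of $G$ whose vertices include $T$. Run a depth-first search on $S$, and number its vertices $v_1,\dots,v_m$ in order of discovery. In [8] the root $v_1$ is a leaf, but any root will do here.

- **First stage.** Start a list $\mathcal L$ with $v_1$. For $j=2,\dots,m$, append the parent of $v_j$ unless that parent is $v_{j-1}$, and then append $v_j$.
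- **Second stage.** Erase all copies of absent vertices from $\mathcal L$, obtaining $\mathcal L'$. Initialize $S'$ to the set $S_1$ of edges of $S$ with both endpoints present. Go through the steps $(v_i,v_j)$ of $\mathcal L'$ in order, and add the edge $(v_i,v_j)$ to $S'$ whenever $i<j$ and its endpoints are not yet connected in $S'$.

In [8] the parent is omitted when $(v_{j-1},v_j)\in S$. This is the same rule, since the only neighbour of $v_j$ in $S$ discovered before it is its parent.

By construction, the first copy in $\mathcal L$ of each non-root vertex comes immediately after a copy of its parent. If both vertices are present, these two copies remain neighbours in $\mathcal L'$. Hence

$$\text{every edge of } S_1 \text{ is a step of } \mathcal L'. \tag{2}$$

**Example** Write $i$ for $v_i$, and let $S$ have edges $(1,2)$, $(2,3)$, $(3,4)$, $(3,5)$, $(2,6)$, $(6,7)$. The search makes the following tour, in which the entries of $\mathcal L$ are underlined:

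$$\underline1,\ \underline2,\ \underline3,\ \underline4,\ \underline3,\ \underline5,\ 3,\ \underline2,\ \underline6,\ \underline7,\ 6,\ 2,\ 1 .$$

If vertex 3 fails, then $\mathcal L'=(1,2,4,5,2,6,7)$. The steps $(1,2)$, $(2,6)$, $(6,7)$ are the surviving edges. The steps $(2,4)$, $(4,5)$ are added, and the step $(5,2)$ is unused.

The rest of this section is not needed for the inequality $w(S')\le 2w(S)$. For each vertex $v$ of $\mathcal L'$ other than its initial vertex, let $a(v)$ be the entry just before the first copy of $v$ in $\mathcal L'$.

**Proposition 1** *The output $S'$ is the set $A$ of all edges $(a(v),v)$. It is a tree spanning the present vertices of $S$, and it can be computed in $O(m)$ time.*

**Proof.** First copies occur in order of discovery, so $a(v)$ has a smaller index than $v$. Thus $A$ is a tree on the vertices of $\mathcal L'$. It contains $S_1$, because $a(v)$ is the parent of $v$ whenever that parent is present.

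We check that, throughout the scan, $S'\subseteq A$ and all vertices read so far are connected in $S'$. A step to a vertex already read adds nothing. A step to a new vertex $v$ is the edge $(a(v),v)$, and it passes the index test. Either this edge is already in $S'$, or its endpoints are disconnected in $S'$ (as $A$ has no cycle) and it is added. So the invariant holds, and finally $S'=A$. The list has fewer than $2m$ entries, and one pass through it gives $A$. □

In particular $S'$ is feasible, and the union-find structure used in [8] can be dispensed with.

The expected weight can also be read off. For $i<j$, take the first copy of $v_j$ in $\mathcal L$ and the last copy of $v_i$ before it. Let $B_{ij}$ be the set of vertices occurring strictly between these two copies. The following is the formula of [8, Theorem 1], written as one sum; the edges of $S$ give terms with $B_{ij}=\emptyset$.

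**Corollary 1** *For every anticipatory tree $S$ in a complete weighted graph,*

$$E_\pi(G,S,\mathtt{DFS})=\sum_{1\le i<j\le m} w(v_i,v_j)\,\pi(v_i)\,\pi(v_j)\prod_{v\in B_{ij}}\bigl(1-\pi(v)\bigr).$$

**Proof.** We have $a(v_j)=v_i$ exactly when $v_i,v_j$ are present and all vertices of $B_{ij}$ are absent. These conditions concern distinct vertices, so they are independent. Apply Proposition 1 and linearity of expectation. □

## 4 Approximation on Metric Graphs

We come to the main theorem of [8].

**Theorem 1** *Let $G$ be a complete metric graph. For every anticipatory tree $S$ and every set $V'\supseteq T$ of present vertices, the output $S'$ of* `DFS` *satisfies $w(S')\le 2w(S)$.*

**Proof.** Let $W$ be the sequence of vertices through which the search passes, backtracking included. It crosses each edge of $S$ twice, so $\ell(W)=2w(S)$.

After discovering $v_{j-1}$, the search backtracks to the parent of $v_j$, unless it is already there, and then moves to $v_j$. It thus passes, in order, through the entries appended to $\mathcal L$ for $v_j$. So $\mathcal L$, and hence $\mathcal L'$, is a subsequence of $W$.

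Every edge of $S'$ is a step of $\mathcal L'$: the surviving edges by (2), and the added edges by definition. Distinct edges are distinct steps, so by Lemma 1,

$$w(S')\ \le\ \ell(\mathcal L')\ \le\ \ell(W)\ =\ 2w(S). \qquad \square$$

**Corollary 2** *On complete metric graphs, if $w(S)\le\alpha\, opt(G)$, then $E_\pi(G,S,\mathtt{DFS})\le 2\alpha E^*_\pi(G)$. The modified tree is computable in $O(n)$ time.*

**Proof.** By Theorem 1, $w(S')\le 2\alpha\, opt(G)$ for every outcome. Take expectations and use (1). The time bound comes from Proposition 1. □

An optimum anticipatory tree therefore gives ratio 2. The polynomial-time 1.55-approximation algorithm for Steiner Tree of Robins and Zelikovsky [9] gives ratio 3.1, as in [8].

## 5 An Application: Steiner Forests

In the Steiner Forest problem, given pairs of terminals must each be connected. The terminals are again always present. With $opt$ and $E^*_\pi$ now referring to forests, (1) holds for the same reason as before. Following [8], we apply `DFS` to each tree of an anticipatory forest $F$ separately, and call the result $F'$.

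**Theorem 2** *On complete metric graphs, for every feasible anticipatory forest $F$, the forest $F'$ is feasible, is computable in $O(n)$ time, and satisfies $w(F')\le 2w(F)$. If $w(F)\le\alpha\, opt(G)$, then $E_\pi(G,F,\mathtt{DFS})\le 2\alpha E^*_\pi(G)$.*

**Proof.** Each terminal pair lies in one tree of $F$, and stays connected by Proposition 1. The trees are vertex-disjoint, so their running times add up to $O(n)$. Summing Theorem 1 over the trees gives $w(F')\le 2w(F)$. The last claim follows by taking expectations and using (1). □

The polynomial-time 2-approximation algorithm for Steiner Forest of Agrawal, Klein and Ravi [1] thus gives ratio 4, and an optimum anticipatory forest gives ratio 2.

## 6 Tightness of the Bound

For completeness we give a variant of the star example of [8, Section 7]. Take terminals $t_1,\dots,t_k$ with $k\ge4$, and one further vertex $c$, present with probability $p$. Give weight 1 to the edges at $c$, weight 2 to the edges $(t_i,t_{i+1})$, and weight $k/(k-1)$ to all others. All weights lie in $[1,2]$, so the graph is metric.

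A Steiner tree through $c$ has $k$ edges of weight at least 1. One avoiding $c$ has $k-1$ edges of weight at least $k/(k-1)$. Hence the star $S$ centered at $c$, of weight $k$, is optimum. The tree formed by $(t_2,t_4)$ and the edges $(t_1,t_j)$, $j\ge3$, also has weight $k$ and avoids $c$. Therefore $E^*_\pi(G)=k$.

Let the search discover the vertices in the order $t_1,c,t_2,\dots,t_k$. If $c$ fails, then $S'$ is the path $t_1,\dots,t_k$, of weight $2k-2=(2-2/k)\,w(S)$. The approximation ratio is $p+(1-p)(2-2/k)$, which tends to 2 as $p\to0$ and $k\to\infty$. So the constant 2 cannot be lowered in Theorem 1, nor in Corollary 2 for $\alpha=1$.

## 7 Conclusions

On metric graphs, the factor 2 guarantee for `DFS` follows from the classical tree-doubling argument, once the surviving edges are seen to be steps of the same list as the added ones. The proof of Theorem 1 never uses the two tests by which `DFS` chooses among those steps. The bound therefore holds for any strategy that adds to $S_1$ only steps of $\mathcal L'$. Since it holds for each outcome separately, Corollary 2 and Theorem 2 also remain valid when the failures of non-terminal vertices are correlated.
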